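# Optimal parallel convergence rate and subquadratic working sets for randomized SVM and SVR training

Claude

*Autonomous unpublished manuscript*

**Abstract** We study exact training of support vector machines (SVM) and support vector regression (SVR) on $N$ vectors with combinatorial dimension $\delta$, when each of $C$ sites solves a local problem on at most $r$ vectors per iteration. Lu and Roychowdhury stated an average bound of $(6\delta/C)\ln(N+6r(C-1)\delta)$ iterations for $r\ge 6\delta^2$ and asked whether this condition can be relaxed. We obtain three results. (1) For algorithms guided by support vector sets and violator sets, the optimal average number of iterations is $\Theta\big(\delta\ln N/(\ln r+\delta^{-1}\ln C)\big)$. This holds for fixed $\varepsilon>0$, $\delta\ge10$, $r\ge6\delta^{2+\varepsilon}$, $N\ge r^3$ and all $C\le N$. The lower bound uses linear soft-margin SVMs and shows that the stated factor $1/C$ cannot hold. (2) The quadratic condition on $r$ is unnecessary. For $r=\delta^2/\lambda$ between $5\delta$ and $6\delta^2$, an average of $O\big((1+(48\lambda)^{4\lambda}/C)\,\delta^2\ln(2\delta)\ln N\big)$ iterations suffices. This is polynomial down to $r=\delta^2\ln\ln\delta/\ln\delta$. (3) For each fixed $\lambda$, the work of choosing the working sets can be made polynomial as well.

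**Keywords** Randomized sampling · Support vector machine · Support vector regression · Parallel algorithm · Lower bound

## 1 Introduction

Decomposition methods train a support vector machine by solving a sequence of small problems. Those based on random sampling reach the exact optimum in a number of iterations that depends on neither the margin nor the precision of the data. The relevant parameters are the number $N$ of training vectors and the combinatorial dimension $\delta$, which is at most the largest number of support vectors of a subproblem.

These methods descend from Clarkson's reweighting algorithm [5], which takes $O(\delta\ln N)$ iterations with working sets of size $6\delta^2$. Balcázar et al. [3] applied it to SVM training, and Gärtner et al. [6] extended it to violator spaces. Brise and Gärtner [4] simplified it and allowed size $c\delta^2$ for any $c>\log_2e$. Assadi et al. [2] used larger weight increments to obtain $O(\delta s)$ iterations with samples of size $N^{1/s}\,\mathrm{poly}(\delta,\ln N)$. They also proved streaming and communication lower bounds in dimension two.

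Parallel versions include the algorithm of Alon and Megiddo [1] for linear programs of fixed dimension and the gossip algorithms of Hinnenthal et al. [9]. For SVM and SVR, Lu and Roychowdhury [12, Theorem 5.1] stated that $C$ sites with working sets of size $r\ge6\delta^2$ need at most $(6\delta/C)\ln(N+6r(C-1)\delta)$ iterations on average. They left open whether any guarantee survives for smaller $r$.

We first determine the correct dependence on $C$. It is governed by the *effective size*
$$\rho=r\,C^{1/\delta}.$$
For $r\ge6\delta^2$ we prove an upper bound of $O(\delta\ln N/\ln(\rho/\delta^2))$. For $\delta\ge10$, $N\ge r^3$ and $C\le N$ we prove a lower bound of $\Omega(\delta\ln N/\ln\rho)$. The two agree when $\rho\ge\delta^{2+\varepsilon}$. Thus $C$ sites act like one site of size $rC^{1/\delta}$, although together they hold $rC$ vectors. In particular, the bound of [12], which is valid for $C=1$, fails for large $C$.

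This upper bound combines ideas from [1,2,4,5], and the new part is the matching lower bound. Hiding information in successive stages is a standard method for parallel lower bounds [15], and related limits are known for boosting [10,13]. Our construction places such stages inside a single SVM, in a way that requires about $\delta/2$ lucky choices at one site for unusually fast progress.

We then answer the question about smaller working sets. We give an algorithm that eliminates candidate support sets, in the spirit of the halving algorithm [11], and analyze it with a new sampling lemma. To our knowledge it gives the first data-independent polynomial iteration bound for this class of algorithms with $r=o(\delta^2)$. In this regime the bound does improve linearly in $C$, up to $C=(48\lambda)^{4\lambda}$, where $\lambda=\delta^2/r$.

Section 2 formulates the training problems and Sect. 3 develops the sampling tools. The algorithm appears in Sect. 4, its convergence rate in Sect. 5 and the lower bound in Sect. 6. Sections 7 and 8 discuss limitations and conclude.

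## 2 Support vector machine and support vector regression

The training data are $(x_i,y_i)$ for $i\in X=\{1,\dots,N\}$. For $G\subseteq X$, the *local problem* is
$$\text{minimize}\quad f_G(\theta)=\tfrac12\|\theta\|^2+\gamma\sum_{i\in G}\ell_i(\theta),\tag{1}$$
where $\gamma>0$ and the losses $\ell_i$ are convex and nonnegative. Its unique solution is denoted by $\theta_G$. The vectors $x_i$ may lie in the feature space of a kernel.

### 2.1 Support vector machine

Here $y_i=\pm1$, $z_i=y_i(x_i,-1)$ and $\ell_i(\theta)=\max\{0,1-z_i^T\theta\}$. The dual of (1) is the box-constrained problem used in [12]. By the Karush–Kuhn–Tucker (KKT) conditions, $\theta=\theta_G$ exactly when
$$\theta=\sum_{i\in G}\alpha_iz_i,\quad 0\le\alpha_i\le\gamma,\quad \alpha_i=\gamma\ \text{ if }z_i^T\theta<1,\quad \alpha_i=0\ \text{ if }z_i^T\theta>1.\tag{2}$$
The support vector set $SV(G)$ consists of the indices with nonzero multiplier.

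### 2.2 Support vector regression

Here $y_i\in\mathbf R$ and $\ell_i(\theta)=\max\{0,|y_i-(x_i,-1)^T\theta|-\epsilon_0\}$, where $\epsilon_0$ is the tube width. Support vectors are again those with nonzero multiplier.

## 3 Randomized sampling

### 3.1 Violators, bases and the sampling lemma

Following [12], we identify violators by the KKT test:
$$V(G)=\{i\in X\setminus G:\ \ell_i(\theta_G)>0\}.$$
Clearly $G\cap V(G)=\emptyset$. We also have *locality*:
$$F\subseteq G,\quad G\cap V(F)=\emptyset\quad\Longrightarrow\quad V(G)=V(F).\tag{3}$$
Indeed, $f_G\ge f_F$ everywhere, with equality at $\theta_F$, so $\theta_G=\theta_F$. In particular, $V(F)=\emptyset$ implies that $\theta_F$ is the global solution.

We assume that an integer $1\le\delta\le N$ is given such that every $G$ has a subset $B$ with $|B|\le\delta$ and $G\cap V(B)=\emptyset$. We call any such $B$ a *basis* of $G$, without requiring minimality. Since $G\cap V(SV(G))=\emptyset$, any bound on the number of support vectors of all local problems can serve as $\delta$.

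Our upper bounds use only these properties. They therefore hold for all violator spaces [6] of dimension at most $\delta$, and hence for all LP-type problems. The next two lemmas are known [5–7], and we include their short proofs.

**Lemma 3.1** *Let $B$ be a basis of $G$ and let $Q\subseteq G$.*

1. *If $B\subseteq Q$, then $V(Q)=V(G)$.*
2. *If $V(Q)\cap G\ne\emptyset$, then $V(Q)\cap B\neq\emptyset$.*

*Proof* In part 1, both sets equal $V(B)$ by (3). For part 2, suppose that $V(Q)\cap B=\emptyset$. Then (3) and part 1 give $V(Q)=V(Q\cup B)=V(G)$, which is disjoint from $G$. □

**Lemma 3.2** (Sampling lemma)

1. *If $U$ is the set of outcomes of $M$ independent draws from a distribution $\mu$ on $X$, then $E\,\mu(V(U))\le\delta/(M+1)$.*
2. *If $Z,A\subseteq X$ are disjoint and $R$ is a uniform $l$-subset of $A$, with $l<|A|$, then $E|V(Z\cup R)\cap A|\le\delta(|A|-l)/(l+1)$.*

*Proof* Make $M+1$ draws and fix a basis of the resulting set. A draw that violates the other $M$ occurs only once, and it lies in that basis by Lemma 3.1. There are at most $\delta$ such draws, so part 1 follows by symmetry.

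In the same way, at most $\delta$ elements $i$ of an $(l+1)$-subset $R'$ of $A$ violate $Z\cup R'\setminus\{i\}$. Hence a uniform element of $A\setminus R$ violates $Z\cup R$ with probability at most $\delta/(l+1)$. □

### 3.2 A sampling lemma for small working sets

For $5\delta\le r\le6\delta^2$ put
$$\lambda=\frac{\delta^2}{r},\qquad k=\Big\lfloor\frac r{2\delta}\Big\rfloor,\qquad p=\frac1{48\lambda},\qquad \eta=\tfrac12p^{4\lambda}.$$
Let $U\subseteq X$ with $|U|\le6\delta^2$, and let $\mathcal H$ be any nonempty family of $\delta$-subsets of $U$. A *mixed sample* from $\mathcal H$ is generated as follows. Draw $B_1,\dots,B_k$ independently and uniformly from $\mathcal H$. Independently, form $S$ by including each element of $U$ independently with probability $p$. The sample is
$$Q=B_1\cup\dots\cup B_k\cup S,$$
except that $S$ is left out if $|S|>r/2$. Thus $|Q|\le r$ always.

**Lemma 3.3** *At least half of the sets $B\in\mathcal H$ satisfy $\Pr\{V(Q)\cap B=\emptyset\}\ge\eta$.*

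*Proof* Fix one basis for each subset of $U$. Draw a further independent uniform set $B_0\in\mathcal H$, and let $D$ be the basis of $S\cup B_0\cup\dots\cup B_k$. For $0\le i\le k$ define
$$F_i=(D\cap B_i)\setminus\bigcup_{l\ne i}B_l .$$
These are disjoint subsets of $D$. Given $S$, they have the same distribution, so
$$E\big[\,|F_0|\ \big|\ S\,\big]\le\frac{\delta}{k+1}\le2\lambda.\tag{4}$$

Let $\mathcal A$ be the event $|S|\le r/4$. Since $E|S|\le r/8$, we have $\Pr\mathcal A\ge1/2$. Put $\nu(B)=E[\,|F_0|\mid B_0=B,\ \mathcal A\,]$. As $B_0$ is independent of $S$, (4) shows that the average of $\nu$ over $\mathcal H$ is at most $2\lambda$. So $\nu(B)\le4\lambda$ for at least half of the family. Fix such a $B$ and condition on $B_0=B$ from now on.

The set $F_0\subseteq B$ is determined by $B_1,\dots,B_k$ and $S\setminus B$. Given these, the event $F_0\subseteq S$ has probability $p^{|F_0|}$ and is independent of $S\setminus F_0$. Therefore
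$$\begin{aligned}\Pr\{F_0\subseteq S,\ |S\setminus F_0|\le r/4\}&=E\big[p^{|F_0|}\,\mathbf 1\{|S\setminus F_0|\le r/4\}\big]\\ &\ge E\big[p^{|F_0|}\,\mathbf 1_{\mathcal A}\big]\ \ge\ \tfrac12p^{\nu(B)}\ \ge\ \eta,\end{aligned}$$
using Jensen's inequality.

On this event $|S|\le r/4+\delta\le r/2$, so $S$ is included in $Q$ and $D\subseteq Q$. Since $D$ is a basis of $Q\cup B$, Lemma 3.1 gives $V(Q)=V(Q\cup B)$. This set is disjoint from $B$. □

## 4 Algorithm

A *working set algorithm* with parameters $r$ and $C$ proceeds in iterations. In each iteration a scheduler chooses up to $C$ sets $G\subseteq X$ of size at most $r$, which may overlap. The sites solve these local problems, and the scheduler receives the index sets $SV(G)$ and $V(G)$. Its choices may depend arbitrarily on earlier answers and on random bits. The algorithm stops when some $V(G)$ is empty.

This class contains the algorithm of [12]. It also contains the cascade SVM [8] whenever its merged sets have size at most $r$. As in [12], we count iterations and do not charge for communication.

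Our algorithm runs in phases. Each phase calls a subroutine to *resolve* a sample $U$, which means finding a working set $Q\subseteq U$ with $V(Q)\cap U=\emptyset$. By (3), this reveals $V(U)=V(Q)$, even if $U$ is too large for any site. The sample size $M\ge6\delta^2$ depends on the subroutine.

**Initialization**

Set $u(i)=1$ for all $i\in X$, and set $\omega=M/\delta^2$.

**Phase**

1. Obtain $U$ by $M$ independent draws from $X$, with probabilities proportional to $u$.
2. Resolve $U$, obtaining $Q$.
3. If $V(Q)=\emptyset$, return $\theta_Q$. Otherwise multiply $u(i)$ by $\omega$ for every $i\in V(Q)$ and begin another phase.

Step 2 uses one of three subroutines.

**Cover** (for $r\ge\delta$). Let $g\ge\delta$ be the largest integer with $\binom g\delta\le C$, and take
$$M=g\lfloor r/\delta\rfloor.\tag{5}$$
Divide the draws into $g$ groups of equal size. Assign each union of $\delta$ groups to its own site, and return a union that has no violator in $U$.

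**Eliminate** (for $5\delta\le r\le6\delta^2$, with $M=6\delta^2$). If $|U|\le r$, solve $U$ directly. Otherwise let $\mathcal H$ consist of all $\delta$-subsets of $U$, and repeat the following steps.

1. Give every site an independent mixed sample $Q$ from $\mathcal H$.
2. Delete from $\mathcal H$ every set that is disjoint from $V(Q)$ for at least one of these samples.
3. If some sample has no violator in $U$, return it.

**Shrink** (for $5\delta\le r\le6\delta^2$, with $M=6\delta^2$). This recursive subroutine uses one site and is first called on $U$. On a set $G$ of size $n\le r$, it solves $G$ directly. If $n>r$, it sets $s=\lfloor n^2/(24\delta^2)\rfloor$ and $Z=\emptyset$, and repeats the following steps.

1. Choose a uniform $s$-subset $D$ of $G\setminus Z$.
2. Resolve $G\setminus D$ recursively, obtaining $Q$, and put $W=V(Q)\cap G$.
3. If $W=\emptyset$, return $Q$. Otherwise add $W$ to $Z$ if $|W|\le n/(6\delta)$.

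Shrink adapts Clarkson's recursive algorithm [5] to samples that contain most of the current set.

**Property 4.1** *Cover resolves $U$ in one iteration, and $\rho/(4e)\le M\le\rho$.*

*Proof* Some union of $\delta$ groups contains a basis of $U$, so Lemma 3.1 applies. The inequalities $(g/\delta)^\delta\le\binom g\delta\le(eg/\delta)^\delta$ give $g\le\delta C^{1/\delta}$ and
$$g\ge\max\{1,\lfloor\delta C^{1/\delta}/e\rfloor\}\ge\delta C^{1/\delta}/(2e).$$
Finally, $r/(2\delta)\le\lfloor r/\delta\rfloor\le r/\delta$. □

**Property 4.2** *As long as Eliminate does not return, $\mathcal H$ remains nonempty.*

*Proof* By Lemma 3.1, a $\delta$-subset of $U$ containing a basis of $U$ meets $V(Q)$ whenever $V(Q)\cap U\neq\emptyset$. □

## 5 Proof of the average convergence rate

**Theorem 5.1** *For every SVM or SVR training problem, the algorithm returns the global solution. Its average number of iterations satisfies the following bounds.*

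**(a)** *Suppose that $M$ in (5) is at least $6\delta^2$, as is the case when $r\ge6\delta^2$ or $\rho\ge66\delta^2$. With Cover, the average is at most*
$$1+\frac{\delta\ln(eN/\delta)}{\ln\big(M/(e\delta^2)\big)}=O\Big(1+\frac{\delta\ln(eN/\delta)}{\ln(r/\delta^2)+\delta^{-1}\ln C}\Big).$$

**(b)** *Let $5\delta\le r\le6\delta^2$ and $\lambda=\delta^2/r$. With Eliminate, the average is*
$$O\Big(\Big(1+\frac{(48\lambda)^{4\lambda}}{C}\Big)\,\delta^2\ln(2\delta)\,\ln\frac{eN}\delta\Big).$$

**(c)** *In the same range, with Shrink and one site, the average is $O\big((2\delta+2)^{48\lambda}\,\delta\ln(eN/\delta)\big)$. For fixed $\lambda$, the scheduler's average work is polynomial in $N$ and $\delta$.*

*All implied constants are absolute.*

*Proof* Correctness follows from Sect. 3.1. We use the following estimate twice. If $T$ is a nonnegative integer random variable with $\Pr\{T>t\}\le Ae^{-at}$ for all integers $t\ge0$, where $A\ge1$ and $a>0$, then
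$$ET\le1+\int_0^\infty\min\{1,Ae^{-at}\}\,dt=1+\frac{1+\ln A}{a}.\tag{6}$$

We begin with the number of phases. Let $u_t$ denote the weights after $t$ phases, frozen once the algorithm stops. By Lemma 3.2, a phase multiplies the expected total weight by at most
$$1+\frac{(\omega-1)\delta}{M+1}\le e^{1/\delta}.$$
Thus $Eu_t(X)\le Ne^{t/\delta}$.

Fix a $\delta$-subset $B$ of $X$ that contains a basis of $X$. By Lemma 3.1, every phase that does not stop multiplies some weight in $B$ by $\omega$. After $t$ such phases, the arithmetic–geometric mean inequality gives $u_t(B)\ge\delta\omega^{t/\delta}$. By Markov's inequality, more than $t$ phases occur with probability at most $(N/\delta)(e/\omega)^{t/\delta}$. By (6), the average number of phases is at most
$$1+\frac{\delta\ln(eN/\delta)}{\ln(\omega/e)}.\tag{7}$$

Together with Property 4.1, this proves (a). In (b) and (c) we have $\omega=6$, so (7) is $O(\delta\ln(eN/\delta))$. It remains to bound the average length of a phase, uniformly over $U$.

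Consider an iteration of Eliminate. By Lemma 3.3 and the independence of the sites, at least half of the sets in $\mathcal H$ are each deleted with probability at least
$$1-(1-\eta)^C\ge\frac{C\eta}{1+C\eta}.$$
So the expected size of $\mathcal H$ is multiplied by at most $1-a$, where
$$\frac1a=2+\frac2{C\eta}=2+\frac{4(48\lambda)^{4\lambda}}C .$$
Initially $|\mathcal H|\le\binom{6\delta^2}{\delta}\le(6e\delta)^\delta$. By Property 4.2, the subroutine lasts more than $t$ iterations with probability at most $(6e\delta)^\delta e^{-at}$. By (6), its average length is at most $1+(1+\delta\ln(6e\delta))/a$. This proves (b).

Now consider a call of Shrink on $G$, with $r<n\le6\delta^2$. Then $1\le s\le n/4$. Every nonempty $W$ lies in $D$, and so is disjoint from $Z$. By Lemma 3.1, it also meets a fixed basis of $G$. Hence $Z$ is enlarged at most $\delta$ times, and $|Z|\le n/6$ throughout. Lemma 3.2 gives
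$$E|W|\le\frac{\delta s}{n-|Z|-s+1}\le\frac{2\delta s}n\le\frac n{12\delta}.$$
Each repetition therefore returns or enlarges $Z$ with conditional probability at least $1/2$. The average number of direct recursive calls is at most $2\delta+2$.

From one level of the recursion to the next, $1/n$ increases by at least $s/n^2\ge1/(48\delta^2)$. It starts at a value of at least $1/(6\delta^2)$, and the recursion ends when it reaches $1/r$. The depth is therefore at most $48\lambda$. By induction on the depth, a phase takes at most $(2\delta+2)^{48\lambda}$ iterations on average. The scheduler only samples, updates weights and performs set operations. This proves (c). □

For $r=\lceil\delta^2/\sqrt{\ln\delta}\,\rceil$, part (b) gives $\delta^{2+o(1)}\ln N$ iterations on one site. For $r=\lceil\delta^2\ln\ln\delta/\ln\delta\rceil$, it gives $\delta^{6+o(1)}\ln N$ iterations on one site and $O(\delta^2\ln\delta\ln N)$ iterations on $\delta^{4+o(1)}$ sites.

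For $r=\lceil\delta^{2-\varepsilon}\rceil$ with $0<\varepsilon<1/2$, the bound is $e^{O(\delta^\varepsilon\ln\delta)}\ln N$. Its dependence on $\delta$ is below the classical $e^{O(\sqrt{\delta\ln\delta})}$ guarantee for methods that add one constraint at a time [14].

## 6 Proof of the matching lower bound

### 6.1 A family of hard training problems

Let $m\ge1$ and $\delta\ge2m$ be integers, and put $L=\lfloor\delta/(2m)\rfloor$. Partition $X$ into blocks $X_1,\dots,X_L$, each of size at least $m$, and a possibly empty block $X_{L+1}$. Give every block a linear order.

For $j\le L$, the first $m$ elements of $X_j$ form the set $K_j$ of *keys*. Put $K_{L+1}=\emptyset$. The *stage* of $G\subseteq X$ is the least $j\le L$ with $K_j\not\subseteq G$, or $L+1$ if there is none. For each $j$, let $\Lambda_j$ list $X$ in three parts:

1. the keys $K_1\cup\dots\cup K_j$;
2. the sets $X_j\setminus K_j,\ X_{j-1}\setminus K_{j-1},\ \dots,\ X_1\setminus K_1$, each in its own order;
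3. all elements of later blocks, by increasing index.

There are at most $\delta/2$ keys, so the order within part 1 will not matter. Note that $\Lambda_j$ does not depend on the orders of the later blocks.

**Lemma 6.1** *For every choice of the orders there is a linear SVM problem, and also a linear SVR problem, with $x_i\in\mathbf R^{L+1}$ and the following local solutions.*

- *If $|G|<\delta$, then $SV(G)=G$ and $V(G)=X\setminus G$.*
- *If $|G|\ge\delta$ and $G$ has stage $j$, then $SV(G)$ consists of the first $\delta$ elements of $G$ in $\Lambda_j$. The set $V(G)$ consists of the elements outside $G$ that precede the last of these.*

*In particular, every set has a basis of size at most $\delta$.*

*Proof* We first construct scores that reproduce the lists, and then turn the scores into margins.

Assign the numbers $\pi_i=N,N-1,\dots,1$ along $\Lambda_{L+1}$. Put $\zeta=1/(2N^2)$, and let $\kappa_1,\dots,\kappa_L>0$ be constants chosen below. For $i\in X_a$, define $v_i\in\mathbf R^L$ and $c_i\in\mathbf R$ by
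$$v_{il}=\begin{cases}-\zeta i&l<a,\\ \kappa_a&l=a\text{ and }i\in K_a,\\0&\text{otherwise,}\end{cases}\qquad c_i=\pi_i+m\sum_{l=1}^L\kappa_lv_{il}.$$
For $\beta\in[0,1]^N$, define the score $s_i(\beta)=c_i-v_i^T\sum_{i'}\beta_{i'}v_{i'}$. Write
$$D_l=m-\sum_{i\in K_l}\beta_i,\qquad E_l=\sum_{a>l}\sum_{i\in X_a}i\beta_i,\qquad w_l=\kappa_lD_l+\zeta E_l .$$
Then $0\le D_l\le m$ and $0\le E_l\le N^2$. Direct substitution gives, for $i\in X_a$,
$$s_i(\beta)=\pi_i+\mathbf 1\{i\in K_a\}\,\kappa_aw_a-\zeta i\sum_{l<a}w_l.\tag{8}$$

Call $\beta$ *$j$-admissible* if $D_l=0$ for all $l<j$ and, when $j\le L$, also $D_j\ge1$. Let $\beta$ be $j$-admissible.

If $a\le j$, the last term of (8) has absolute value at most $\zeta^2N^3L\le1/4$. So keys in these blocks have $s_i\ge\pi_i-1/4$, and their other elements have $s_i\in[\pi_i-1/4,\pi_i]$.

If $a>j$, then (8) reads $s_i=-\zeta i\kappa_jD_j+R_i$. Here $|R_i|\le A_j$ for a constant $A_j$ that depends only on $N$, $m$ and $\kappa_{j+1},\dots,\kappa_L$. Choose $\kappa_j=(2A_j+1)/\zeta$ successively for $j=L,\dots,1$. The scores in the later blocks are then negative, and they decrease by at least $1$ whenever the index increases.

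We conclude that, for every $j$-admissible $\beta$,
$$s_i(\beta)-s_{i'}(\beta)\ge3/4\quad\text{if $i$ precedes $i'$ in $\Lambda_j$ and $i'$ is not in part 1.}\tag{9}$$

Now fix arbitrary labels $y_i=\pm1$. For small $h>0$ set
$$\gamma=\frac1{\delta-1/2},\qquad z_i=\big(1-hc_i,\ \sqrt{h/\gamma}\;v_i,\ -hy_i\big).$$
Let $\theta=\gamma\sum_i\beta_iz_i$, and let $t$ be its first coordinate. Then
$$t=\gamma\sum_i\beta_i+O(h),\qquad z_i^T\theta=t-hs_i(\beta)+hc_i(1-t)+O(h^2).\tag{10}$$
The implied constants are independent of $h$, $i$ and $\beta$. Hence one sufficiently small $h$ will work for all $G$.

If $|G|<\delta$, take $\beta$ to be the indicator vector of $G$. By (10) all margins $z_i^T\theta$ are below $1$. So (2) holds with $\alpha=\gamma\beta$, and the first assertion follows.

Suppose that $|G|\ge\delta$ and that $G$ has stage $j$. Let $i^*$ be the $\delta$-th element of $G$ in $\Lambda_j$; it is not in part 1. Put $\beta_i=1$ on the preceding $\delta-1$ elements of $G$, let $\beta_{i^*}$ vary in $[1/4,3/4]$, and put $\beta_i=0$ elsewhere. All keys of earlier stages receive the value $1$, and if $j\le L$ some key of $K_j$ receives $0$. Thus $\beta$ is $j$-admissible.

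By (10), the margin of $i^*$ is below $1$ at $\beta_{i^*}=1/4$ and above $1$ at $\beta_{i^*}=3/4$. Choose $\beta_{i^*}$ so that it equals $1$. Then $t=1+O(h)$, and (10) gives
$$z_i^T\theta-1=h\big(s_{i^*}(\beta)-s_i(\beta)\big)+O(h^2).$$
By (9), this is negative for all $i$ before $i^*$ and positive for all $i$ after $i^*$. Thus (2) holds with $\alpha=\gamma\beta$. The multipliers are unique, because the strict inequalities fix all but one of them and $\theta$ fixes the last. This proves the second assertion.

Replacing $z_i$ by $z_i/h$ and $\gamma$ by $h^2\gamma$ preserves all margins and gives $z_i$ the form $y_i(x_i,-1)$.

For SVR, take all labels in this construction to be $+1$ and use the regression targets $1+\epsilon_0$. The regression loss equals the hinge loss plus $\max\{0,z_i^T\theta-1-2\epsilon_0\}$. For large $\epsilon_0$, the extra term vanishes near each of the finitely many points $\theta_G$. The solutions, support vectors and violators are then unchanged. □

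### 6.2 The number of iterations

**Theorem 6.2** *Let $m\ge1$, $\delta\ge2m$ and $r\ge\delta$ be integers. Suppose that $\Delta=N/(\delta r)\ge36$ and $C\le\Delta^{(m-1)/2}$. For every working set algorithm there is a linear SVM problem, and a linear SVR problem, of combinatorial dimension at most $\delta$ on which the average number of iterations is at least*
$$\frac{\delta\ln\Delta}{128\,m\ln q},\qquad\text{where } q=\Big\lceil\frac{2er}\delta(2C)^{2/\delta}\Big\rceil .$$

*Proof* Put
$$H=\Big\lfloor\frac{\ln\sqrt\Delta}{\ln q}\Big\rfloor,\qquad n=\lceil r\sqrt\Delta\,\rceil\,q^H,\qquad T_0=\lfloor H/8\rfloor+1 .$$
Since $n\le2N/\delta$, we can fix blocks $X_1,\dots,X_L$ of size $n$ and place the remaining indices in $X_{L+1}$. Order the blocks independently and uniformly at random, and apply Lemma 6.1. By averaging over the algorithm's random bits, it suffices to treat a deterministic algorithm on this random input. We let it behave arbitrarily on answer sequences that cannot occur.

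Let $\tau_j$ be the first iteration in which a working set contains $K_1\cup\dots\cup K_j$, and let $\tau_0=1$. A set of stage $j\le L$ is violated by a missing key of $K_j$, so at least $\tau_L$ iterations are needed. We may assume that $\tau_L$ is always finite. We shall prove that
$$\Pr\{\tau_j\ge\tau_{j-1}+T_0\}\ge1/2\qquad(1\le j\le L).\tag{11}$$

Fix the orders of $X_1,\dots,X_{j-1}$. All answers before iteration $\tau_{j-1}$ depend only on these orders. Hence $\tau_{j-1}$ and the working sets of that iteration are fixed, while the order of $X_j$ is still uniform.

For $0\le l\le H$, let $P_l$ be the set of the first $n/q^l$ elements of $X_j$. Each $P_l$ contains $K_j$. At *level* $l$, we reveal the positions of all elements of $X_j\setminus P_l$. Given this information, the order within $P_l$ is uniform. Call a working set *crowded* at level $l$ if it has at least $b=\lceil\delta/2\rceil$ elements in $P_l$.

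We simulate the algorithm from iteration $\tau_{j-1}$, starting at level $0$. In each iteration, we first raise the level one step at a time until no current working set is crowded. An attempt to raise it beyond $H$ aborts the simulation. We then answer sets of stage below $j$ correctly, and answer all other sets as though they had stage $j$.

These answers use only revealed information. Indeed, $\Lambda_j$ begins with the elements of $K_1\cup\dots\cup K_{j-1}\cup P_l$, and the rest of the list is known. A set that is not crowded has at most $m(j-1)+b-1<\delta$ elements in this initial segment. Its answer is therefore independent of the order inside the segment. Consequently, whenever the simulation is at level $l$, the order of $P_l$ is conditionally uniform.

We bound two ways in which the simulation can fail. First, after one increase of the level, the conditional probability that some current set is still crowded is at most
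$$C\binom rb q^{-b}\le C\Big(\frac{2er}{\delta q}\Big)^b\le C(2C)^{-2b/\delta}\le\frac12 .$$
An iteration thus makes at most two attempts to raise the level on average. An abort requires $H+1$ attempts in total. Its probability during the first $T_0-1$ simulated iterations is at most $2(T_0-1)/(H+1)\le1/4$.

Second, when a working set is chosen at level $l$, the set $K_j$ is a uniform $m$-subset of $P_l$. The working set contains it with probability at most $(r/|P_l|)^m\le\Delta^{-m/2}$. Over the first $T_0$ simulated iterations, the probability that this ever happens is at most
$$T_0C\Delta^{-m/2}\le\frac{1+\frac18\ln\sqrt\Delta}{\sqrt\Delta}\le\frac14,$$
where we used $q>e$ and $\sqrt\Delta\ge6$.

If neither failure occurs, then by induction the simulation generates the true working sets of these $T_0$ iterations, and none of them contains $K_j$. This proves (11).

Since $\tau_j\ge\tau_{j-1}$ always, we obtain $E\tau_L\ge LT_0/2$. Finally, $L\ge\delta/(4m)$ and $T_0\ge(H+1)/8\ge\ln\Delta/(16\ln q)$. □

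**Corollary 6.3** *Let $\delta\ge10$, $r\ge6\delta^2$, $N\ge r^3$ and $1\le C\le N$. Let $T^*$ be the optimal worst-case average number of iterations of a working set algorithm for SVM, or for SVR. Then*
$$\frac{\delta\ln N}{2560\ln\rho}\ \le\ T^*\ \le\ O\Big(\frac{\delta\ln N}{\ln(\rho/\delta^2)}\Big).$$
*If also $\rho\ge\delta^{2+\varepsilon}$ for a fixed $\varepsilon>0$, then*
$$T^*=\Theta\Big(\frac{\delta\ln N}{\ln r+\delta^{-1}\ln C}\Big),$$
*with constants depending only on $\varepsilon$.*

*Proof* We have $\Delta\ge N/r^{3/2}\ge\sqrt N$, so Theorem 6.2 applies with $m=5$. Also $q\le\rho^2$, which gives the lower bound. The upper bound is Theorem 5.1(a). If $\rho\ge\delta^{2+\varepsilon}$, then $\ln(\rho/\delta^2)\ge\frac{\varepsilon}{2+\varepsilon}\ln\rho$. □

## 7 Discussion

For large $N$, Corollary 6.3 contradicts the bound stated in [12] once $C$ exceeds a constant multiple of $\ln r$. The argument there treats the $C$ reweightings in one iteration as $C$ consecutive steps of Clarkson's process. However, all $C$ samples are drawn before any weight changes. The sampling lemma does not control the weight of their violators after the first change.

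In the range of Corollary 6.3 with $r\ge\delta^{2+\varepsilon}$, using up to $\min\{N,r^\delta\}$ sites saves only a constant factor in the worst-case number of iterations. This is compatible with the speedups measured in [12] on particular data. The lower bound concerns schedulers that see support vector sets and violator sets. It does not cover methods that inspect coordinates or numerical margins in order to choose working sets.

Two gaps remain. When $r\ge6\delta^2$ and $\rho=\delta^{2+o(1)}$, our upper and lower bounds can differ by a factor of $O(\ln\delta)$. Below the quadratic size, we do not claim that Theorem 5.1(b) is optimal, and it uses more iterations than the $O(\delta\ln N)$ available at size $6\delta^2$.

There is also a computational limitation. Eliminate stores up to $(6e\delta)^\delta$ candidates, so its guarantee concerns iterations and local problem size, and not the scheduler's time. Shrink avoids this storage, but its bound is polynomial only for fixed $\lambda$.

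## 8 Conclusions

We have replaced the $1/C$ convergence bound for parallel randomized SVM and SVR training by a rate that is optimal for working set algorithms throughout the range of Corollary 6.3 with $\rho\ge\delta^{2+\varepsilon}$. There the number of sites enters only through $rC^{1/\delta}$. We have also answered the question of Lu and Roychowdhury about the condition $r\ge6\delta^2$: explicit convergence bounds hold for every $r\ge5\delta$, and they remain polynomial for working sets of size $o(\delta^2)$. Whether such working sets also admit a polynomial-time scheduler remains open.
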